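# Non-Randomized Policies for Finite Discounted Constrained MDPs: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract** This note concerns Markov decision processes with finitely many states and actions, nonnegative discounted costs, one expected-cost constraint, and non-randomized history-dependent policies. Chen and Feinberg showed that the finite-horizon values converge to the infinite-horizon value, and that minimizers in the optimality equations generate optimal policies. A short, self-contained proof of both results, and of the equations themselves, is given. It consists of a pigeonhole argument, a decomposition at the first step, and one induction. An example shows that the convergence need not be uniform in the constraint threshold.

## 1 Introduction

This note concerns finite Markov decision processes (MDPs) in which one expected discounted cost is minimized while another is kept within a threshold. The one-step costs are nonnegative, and the two discount factors may differ. Policies may use the whole history but may not randomize. Chen and Blankenship [2] obtained optimality equations for this problem by adding the threshold to the state. Chen and Feinberg [3, Theorems 3–5] then proved that the finite-horizon values converge to the infinite-horizon value and that, for every horizon, minimizers in the equations generate an optimal policy. All of these statements are proved here under the assumptions of [3], without using any result of [2] or [3].

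The argument in [3] starts from regularity of the value function. It introduces an auxiliary problem with a finite-horizon objective and an infinite-horizon constraint. A stationary optimal policy for an unconstrained MDP is then used to prove semi-continuity in the threshold. Minimizers come from compactness of the sets of continuation thresholds, and convergence comes from two tail estimates. The policies are verified separately for finite and infinite horizons, in the latter case by a contraction argument. The equations themselves are quoted from [2].

The proof below uses none of these tools, because it passes to the limit in the policies first. The pigeonhole principle, applied to finite-horizon optimal policies at one fixed threshold, gives both the convergence of the values and an infinite-horizon optimal policy (Theorem 1). The first step of an optimal policy exhibits a minimizer in the optimality equation (Theorem 2). One induction then verifies the objective and the constraint for all horizons (Theorem 3). Semi-continuity becomes a consequence (Remark 1).

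Apart from [3], the closest work is the later paper [4] by the same authors. It proves that, for countable state spaces, the strategic measures of non-randomized policies form a compact set, and it deduces the existence of constrained optimal policies. It also treats value iteration. (This description relies on the abstract of [4]; its proofs were not consulted.) The idea of obtaining existence from a limit of non-randomized policies should therefore be credited to [4]. The finite version used here needs no topology on policies or measures.

The other ingredients are also known. The pigeonhole step is the argument of König's lemma [6]. The use of truncated nonnegative costs in place of a contraction comes from negative dynamic programming [9]. First-step decompositions of history-dependent policies underlie [2], and they appear for finite horizons in McMahan [7] and Mifrani [8]. What this note contributes is the shorter route through these ideas. For randomized policies, see [1] for convergence of the finite-horizon values and [5] for a set-valued optimality equation.

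## 2 Model Description and Optimality Equations

Let $S$ and $A$ be finite sets of states and actions. Let $A(x)\subseteq A$ be the nonempty set of actions available at $x$, and let $q(y|x,u)$ be the transition probabilities. Fix costs $c,d:S\times A\to[0,\infty)$ and discount factors $\beta,\beta_d\in(0,1)$.

Without randomization, past actions are determined by past states and can be omitted from histories. A *policy* is thus a sequence $g=(g_0,g_1,\dots)$ of rules $g_k:S^{k+1}\to A$, which choose the actions $u_k=g_k(x_0,\dots,x_k)\in A(x_k)$. For each $k$ there are only finitely many possible rules $g_k$.

Throughout, $N\in\{0,1,\dots,\infty\}$, the letters $k,m,n$ denote finite nonnegative integers, and $\infty-k=\infty$. For an initial state $x$, put

$$
J_N^g(x)=\sum_{k<N}\beta^k\,E_x^g\,c(x_k,u_k),\qquad
H_N^g(x)=\sum_{k<N}\beta_d^k\,E_x^g\,d(x_k,u_k). \tag{1}
$$

Both sums are finite and nondecreasing in $N$. The partial sums $J_n^g,H_n^g$ depend only on $g_0,\dots,g_{n-1}$, and they converge to $J_\infty^g,H_\infty^g$.

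Given $\kappa\in\mathbb R$, a policy $g$ is *feasible* for the problem $(N,x,\kappa)$ if $H_N^g(x)\le\kappa$. A feasible policy is *optimal* if it attains

$$
V_N(x,\kappa)=\inf\{J_N^g(x): H_N^g(x)\le\kappa\},\qquad \inf\emptyset=+\infty. \tag{2}
$$

Thus $V_N(x,\kappa)=+\infty$ exactly when the problem is infeasible.

Started at $x$, a policy $g$ takes some action $u\in A(x)$. If the next state is $y$, it then proceeds as some policy $g^y$ does from $y$. Conversely, every choice of $u\in A(x)$ and of *continuations* $(g^y)_{y\in S}$ is realized by a policy, since a policy can remember $x_1$. For $N\ge1$, conditioning each term of (1) on $x_1$ gives

$$
J_N^g(x)=c(x,u)+\beta\sum_y q(y|x,u)\,J_{N-1}^{g^y}(y), \tag{3}
$$

$$
H_N^g(x)=d(x,u)+\beta_d\sum_y q(y|x,u)\,H_{N-1}^{g^y}(y). \tag{4}
$$

As in [3], set

$$
W_N(x)=\inf_g H_N^g(x),\qquad d_N=(\max d)\sum_{k<N}\beta_d^k,\qquad \Phi_N(x)=[W_N(x),d_N].
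$$

Then $H_N^g(x)\in\Phi_N(x)$ for every $g$. Let $F_N(x,\kappa)$ be the set of pairs $(u,\gamma)\in A(x)\times\mathbb R^S$ such that

$$
\gamma(y)\in\Phi_N(y)\ \text{ for all } y\in S,\qquad
d(x,u)+\beta_d\sum_y q(y|x,u)\,\gamma(y)\le\kappa. \tag{5}
$$

The number $\gamma(y)$ is the threshold passed on if the next state is $y$. For $N\ge1$ and $(u,\gamma)\in F_{N-1}(x,\kappa)$, write

$$
Q_N(x,u,\gamma)=c(x,u)+\beta\sum_y q(y|x,u)\,V_{N-1}(y,\gamma(y)). \tag{6}
$$

Theorem 1 will show that every term in (6) is finite. The *optimality equation*, to be proved in Theorem 2, is

$$
V_N(x,\kappa)=\min_{(u,\gamma)\in F_{N-1}(x,\kappa)}Q_N(x,u,\gamma). \tag{7}
$$

In [3], a large constant $C$ is used in place of $+\infty$, and for $N\ge1$ it is assigned to all $\kappa\notin\Phi_N(x)$. The two conventions agree on the intervals $\Phi_N(x)$. Since (6) evaluates the value function only on such intervals, they give the same minimizers. Convention (2) also covers thresholds $\kappa>d_N$, for which every policy is feasible.

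## 3 Value Iteration

The first theorem obtains existence and convergence from a single construction.

**Theorem 1** *Let $x\in S$ and $\kappa\in\mathbb R$.*

*(a) For $0\le N\le\infty$, the problem $(N,x,\kappa)$ is infeasible if $\kappa<W_N(x)$, and it has an optimal policy if $\kappa\ge W_N(x)$.*

*(b) $V_n(x,\kappa)\uparrow V_\infty(x,\kappa)$ as $n\to\infty$.*

*Proof* Infeasibility for $\kappa<W_N(x)$ follows from the definition of $W_N$. For finite $N$, the rest of (a) holds because $(J_N^g(x),H_N^g(x))$ takes only finitely many values as $g$ varies.

Lengthening the horizon can only increase the objective and shrink the set of feasible policies. Hence $V_n(x,\kappa)$ increases to a limit $v\le V_\infty(x,\kappa)$. If $\kappa<W_n(x)$ for some $n$, then $\kappa<W_\infty(x)$ and $v=V_\infty(x,\kappa)=+\infty$, so nothing remains to be proved.

Otherwise, choose an optimal policy $\pi^n$ for each problem $(n,x,\kappa)$. For infinitely many $n$, the policies $\pi^n$ have the same rule at time $0$; call it $g_0$. For infinitely many of these $n$, they also have the same rule at time $1$; call it $g_1$. Continuing in this way defines a policy $g$ which, for each $m$, shares its first $m$ rules with some $\pi^n$, $n\ge m$. For that $n$,

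$$
J_m^g(x)\le J_n^{\pi^n}(x)=V_n(x,\kappa)\le v,\qquad
H_m^g(x)\le H_n^{\pi^n}(x)\le\kappa.
$$

Let $m\to\infty$. Then $g$ is feasible for $(\infty,x,\kappa)$, and

$$
V_\infty(x,\kappa)\le J_\infty^g(x)\le v\le V_\infty(x,\kappa).
$$

This proves (b) and the remaining case of (a). ∎

**Theorem 2** *Let $1\le N\le\infty$ and $x\in S$. If $\kappa\ge W_N(x)$, then (7) holds and its minimum is attained. If $\kappa<W_N(x)$, then $F_{N-1}(x,\kappa)$ is empty.*

*Proof* Let $(u,\gamma)\in F_{N-1}(x,\kappa)$. By Theorem 1(a), each problem $(N-1,y,\gamma(y))$ has an optimal policy $g^y$. The policy with first action $u$ and continuations $g^y$ is feasible for $(N,x,\kappa)$ by (4) and (5). Its objective value is $Q_N(x,u,\gamma)$ by (3). Hence $\kappa\ge W_N(x)$ and $V_N(x,\kappa)\le Q_N(x,u,\gamma)$.

Conversely, let $\kappa\ge W_N(x)$. Take an optimal policy $g$ for $(N,x,\kappa)$, with first action $u$ and continuations $g^y$, and put $\gamma(y)=H_{N-1}^{g^y}(y)$. Then $(u,\gamma)\in F_{N-1}(x,\kappa)$ by (4), and $V_{N-1}(y,\gamma(y))\le J_{N-1}^{g^y}(y)$ by (2). So (3) gives

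$$
Q_N(x,u,\gamma)\le J_N^g(x)=V_N(x,\kappa),
$$

and this pair attains the minimum. ∎

## 4 Construction of Optimal Policies

The following construction is that of [3], written for all horizons at once. For each $1\le N\le\infty$, $x\in S$ and $\kappa\ge W_N(x)$, let $f_N(x,\kappa)$ be an arbitrary minimizer in (7).

From an initial state $x_0$ with $\kappa\ge W_N(x_0)$, the policy $g^{N,\kappa}$ starts with the threshold $\kappa_0=\kappa$. At each time $k<N$, its action and its next threshold are given by

$$
(u_k,\gamma_k)=f_{N-k}(x_k,\kappa_k),\qquad \kappa_{k+1}=\gamma_k(x_{k+1}). \tag{8}
$$

By (5), $\kappa_{k+1}\ge W_{N-k-1}(x_{k+1})$, so the recursion is defined along every sequence of states. For $N=\infty$ it uses the single map $f_\infty$. At times $k\ge N$, and from all other initial states, let the policy use a fixed default action $a(x_k)\in A(x_k)$. This also defines $g^{0,\kappa}$.

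**Theorem 3** *Let $1\le N\le\infty$, $x\in S$ and $\kappa\in\mathbb R$. If $V_N(x,\kappa)=+\infty$, no policy is feasible. Otherwise $\kappa\ge W_N(x)$ and, for every choice of the minimizers, $g^{N,\kappa}$ is optimal:*

$$
J_N^{g^{N,\kappa}}(x)=V_N(x,\kappa),\qquad H_N^{g^{N,\kappa}}(x)\le\kappa.
$$

*Proof* Only optimality needs proof. We show by induction on $n$ that

$$
J_n^{g^{N,\kappa}}(x)\le V_N(x,\kappa),\qquad H_n^{g^{N,\kappa}}(x)\le\kappa \tag{9}
$$

whenever $n\le N\le\infty$, $x\in S$ and $\kappa\ge W_N(x)$. For $n=0$, the left sides vanish and the right sides are nonnegative.

Let $n\ge1$ and $(u,\gamma)=f_N(x,\kappa)$. By (8), the policy $g^{N,\kappa}$ started at $x$ has first action $u$ and continuations $g^{N-1,\gamma(y)}$. Apply (3) and (4) with horizon $n$, and apply the induction hypothesis to each triple $(N-1,y,\gamma(y))$. This gives

$$
J_n^{g^{N,\kappa}}(x)\le c(x,u)+\beta\sum_y q(y|x,u)\,V_{N-1}(y,\gamma(y))=V_N(x,\kappa),
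$$

$$
H_n^{g^{N,\kappa}}(x)\le d(x,u)+\beta_d\sum_y q(y|x,u)\,\gamma(y)\le\kappa,
$$

where the final steps use (7) and (5), respectively. This proves (9).

Now take $n=N$ if $N$ is finite, and let $n\to\infty$ otherwise. The policy $g^{N,\kappa}$ is feasible and its objective value is at most $V_N(x,\kappa)$, so it is optimal. ∎

Theorem 1(b) contains Theorem 3 of [3]. Theorem 2 gives the equations quoted there as Theorems 1 and 2, together with Lemma 5. Theorem 3 gives Theorems 4 and 5 of [3].

*Remark 1* The regularity established in [3, Lemma 4] follows from Theorem 1. For finite $n$, the function $V_n(x,\cdot)$ is the minimum of finitely many functions, each equal to $J_n^g(x)$ on $[H_n^g(x),\infty)$ and to $+\infty$ elsewhere. It is therefore nonincreasing and lower semi-continuous. Both properties pass to $V_\infty=\sup_n V_n$, and together they imply right-continuity.

*Remark 2* The minimizer exhibited in Theorem 2 has $\gamma(y)=H_{N-1}^{g^y}(y)$ for some policies $g^y$. Hence Theorems 2 and 3 remain true, with the same proofs, if $F_{N-1}(x,\kappa)$ is replaced by any subset that retains all its pairs of this form. This covers the reduced sets of [3, Remark 1].

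*Remark 3* As observed in [3, Remark 2], costs of either sign reduce to the nonnegative case. Adding a large constant $K$ to $c$ and $d$, and adding $K\sum_{k<N}\beta_d^k$ to $\kappa$, preserves the feasible and the optimal policies. The shift in $\kappa$ depends on $N$, so the reduction does not extend Theorem 1(b) to signed costs at a fixed threshold. Indeed, for $d\equiv-1$ and $\kappa=-1/(1-\beta_d)$, only the infinite-horizon problem is feasible.

## 5 Example

This section illustrates (8) and shows that the convergence in Theorem 1(b) need not be uniform on $\Phi_\infty(x)$. Take a single state, omitted from the notation, and two actions $u\in\{0,1\}$. Let

$$
c(u)=1-u,\qquad d(u)=1+u,\qquad \beta=\beta_d=\tfrac13.
$$

A policy is then a sequence of actions, and $\Phi_\infty=[\tfrac32,3]$.

Let $2\le\kappa<\tfrac52$. Any sequence starting with $1$ has $H_\infty\ge\tfrac52$. A feasible sequence must therefore start with $0$, which forces $J_\infty\ge1$. The sequence $0,1,1,\dots$ has $J_\infty=1$ and $H_\infty=2$, so $V_\infty(\kappa)=1$. Since $V_\infty(3)=0$, one may choose the minimizers $f_\infty(\kappa)=(0,3)$ and $f_\infty(3)=(1,3)$. Recursion (8) then produces this optimal sequence.

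Now consider the sequence $g=(1,0,0,\dots)$, and put $t_n=H_n^g$ for $n\ge1$. Then $2\le t_n<\tfrac52$ and $V_n(t_n)\le J_n^g<\tfrac12$. Consequently,

$$
V_\infty(t_n)-V_n(t_n)>\tfrac12\qquad\text{for every } n\ge1.
$$
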